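\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On Nearly Universal Bonus Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textsc{Abstract}:
\begin{quote}
A decision maker (DM) divides a fixed bonus among $k$ investment firms on the basis of their realized returns. She does not know the market in which they invest. Lagziel and Lehrer showed that each market has its own optimal bonus plan, and that no non-constant two-firm plan is optimal in all markets. We determine how small a loss a single plan can guarantee. For $k\ge3$ and any $\delta>0$, we construct one plan for all markets that have a unique best asset or bounded returns. A pure equilibrium always exists, and in every pure equilibrium $k-1$ firms invest optimally while the remaining firm loses at most $\delta$. A second plan secures a fraction $1-\delta$ of the optimum in all equilibria, including randomized ones, when returns are nonnegative and countably supported. In contrast, no two-firm plan, and no continuous plan for any $k$, ensures both that pure equilibria exist and that their loss is bounded. A loss of zero can never be guaranteed.
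\end{quote}

\bigskip
\noindent\emph{Journal of Economic Literature} classification numbers: C72, D47, D82, G11, G23.

\bigskip
\noindent Keywords: Bonus plans; Delegated investment; Implementation; Robust contracts.

\newpage

\section{Introduction}

An investor usually hires professionals because they know the market and she does not. A bonus plan that has to be tuned to the distribution of returns is therefore of limited use to her. She needs a single plan that works whatever the market turns out to be.

\citet{LL15} formalize this problem. A decision maker (DM) commits to a rule that divides a fixed bonus among $k$ firms as a function of their realized returns. Each firm then chooses a portfolio so as to maximize its expected share, whereas the DM cares about expected returns. They show that for each market some plan makes optimal investment an equilibrium. They also show that a two-firm plan that does so in all markets is constant, and they prove a related impossibility for $k\ge3$ under a stronger requirement.

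These results concern exact optimality. They leave open whether ignorance of the market costs the DM a little or a lot. We show that the answer depends sharply on the number of firms. As in their paper, an equilibrium is a profile of portfolios, unless randomization is mentioned explicitly.

With three or more firms, the cost is arbitrarily small. For every $\delta>0$ we give an explicit plan that uses no information about the market. Under their standing assumption of a unique best asset, or if returns are bounded, an equilibrium exists. In \emph{every} equilibrium all firms but one invest optimally, and the last one loses at most $\delta$ (Theorem \ref{T:three}). Thus, at the price of $\delta$, the statement ``every market has a plan with some good equilibrium'' becomes ``one plan has only good equilibria in every such market''. For nonnegative, countably supported returns, a second plan secures a fraction $1-\delta$ of the optimum even if the firms randomize (Theorem \ref{T:random}).

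With two firms, the cost is unbounded. Suppose only that every market with finitely many nonnegative returns has some equilibrium in which each firm earns one percent of the optimum. We prove that the plan then supports a dense set of profiles as equilibria, even when the choice is between a riskless gain and nothing. If such a plan is continuous, it is constant on nonnegative returns (Theorem \ref{T:two}). So the two-firm impossibility survives, in this form, when optimality is replaced by an arbitrarily crude approximation.

Finally, two features of our construction are unavoidable for every $k$. The loss $\delta$ cannot be removed (Theorem \ref{T:exact}), and the plan cannot be continuous (Theorem \ref{T:cont}).

\subsection{Related literature}

The closest work is \citet{LL15}, whose model we adopt. Its journal version, \citet{LL18}, establishes the existence of optimal reward schemes under general conditions for an investor with a subjective utility. As far as we know, neither a market-independent plan that is nearly optimal without a known bound on returns, nor an impossibility of approximation for two firms, has appeared before.

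Our negative results use a device from \citet{LL15}: a very large return on a very unlikely event changes the best asset but hardly affects a bounded bonus. In statistics this idea goes back to \citet{BS56}. \citet{FY10} use tail risk to show that performance fees can be gamed.

The positive results borrow from implementation theory. \citet{Maskin99} shows how a planner can exploit information shared by three or more agents. \citet{Mat88} and \citet{AS91} show that approximate implementation is far more permissive than exact implementation, and \citet{Ma88} uses messages to remove unwanted equilibria under moral hazard. Like the integer games of that literature, our plans remove some profiles by leaving a firm without a best response; see \citet{Jackson92} for a critique of such devices. Those theorems do not apply here, because a bonus plan has no messages and sees only one realized return per firm.

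In our plans one firm balances the budget for the others, a role familiar from \citet{H82}. \citet{LM93} approach efficiency in a partnership by letting one partner act inefficiently with a small probability. Our third firm makes a similar small sacrifice. Their sharing rule is designed for a known technology, whereas our third firm supplies a parameter that the DM does not know.

\citet{Carroll15} and \citet{DT22} study contracts that are optimal in the worst case over unknown actions. Their agents have costly effort and may be paid a share of the output. Here actions are costless, and the difficulty is that the bonus is bounded while returns are not.

\subsection{Outline of the paper}

Section \ref{S:example} explains the role of the third firm in a market with two bonds. Section \ref{S:model} sets up the model. Section \ref{S:main} contains the results: the constructions for $k\ge3$ in Subsection \ref{SS:three}, the two-firm impossibility in Subsection \ref{SS:two}, and the limits that hold for every $k$ in Subsection \ref{SS:limits}. Section \ref{S:concl} discusses what remains open.

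\section{A motivating example: the role of a third firm}\label{S:example}

Bond $X_1$ returns $200$ with probability $0.01$ and $0$ otherwise. Bond $X_2$ returns $1$ for sure. The DM prefers $X_1$, whose mean is $2$. For $\rho\in(0,1]$ write
\[
[s]_\rho=\max\{-1,\min\{s,\rho\}\}.
\]
Suppose that Firm $1$ receives the bonus $[r_1-r_2]_\rho$, where $r_i$ is the return of Firm $i$. We call $\rho$ the \emph{ceiling}.

\begin{lemma}
If Firm $2$ holds a portfolio other than $X_1$, then copying it is not a best response of Firm $1$. If Firm $2$ holds $X_1$, then copying it is a best response if and only if $\rho\le1/99$.
\end{lemma}

\begin{proof}
Copying yields $0$. In the first case, moving a sufficiently small weight $t>0$ from $X_2$ to $X_1$ yields $tE[X_1-X_2]=t>0$. In the second case, putting weight $t$ on $X_2$ yields
\[
0.99\min\{t,\rho\}-0.01\min\{199t,1\}.
\]
For $t\le1/199$ this is at most $-t$. For larger $t$ it is at most $0.99\rho-0.01$, with equality at $t=1$.
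\end{proof}

Every positive ceiling breaks an agreement on a bad portfolio, and a low enough ceiling preserves an agreement on the good one. The DM does not know how low is low enough, but she can let a third firm decide by setting $\rho=|r_3-r_2|$. If Firm $3$ puts a weight $0<\eps\le1/199$ on $X_2$, the ceiling equals $\eps$ in the only state in which it matters, and the DM loses only $\eps$.

To turn this into a plan we must force Firms $1$ and $2$ to agree, keep Firm $3$ close to them, and balance the budget, all without knowing the market.

\section{The model}\label{S:model}

A \emph{market} is a finite list $A=\{X_1,\dots,X_n\}$ of integrable random variables on a common probability space $\Omega$. Its elements are called \emph{actions}, or assets. Let $\mu_A=\max_jE[X_j]$. Unless stated otherwise, the actions are labelled so that $E[X_1]=\mu_A$. A \emph{portfolio} is a convex combination $q=\sum_jw_jX_j$, and $Q$ denotes the set of portfolios.

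A \emph{bonus plan} for $k\ge2$ firms is a Borel function $f:\R^k\to[0,1]^k$ with $\sum_if_i\equiv1$. In a given market, Firm $i$ chooses $\sigma_i\in Q$ and obtains $E[f_i(\sigma_1,\dots,\sigma_k)]$.

\begin{definition}
An \emph{equilibrium} is a profile $\sigma\in Q^k$ at which no firm gains by switching to another portfolio. A \emph{randomized equilibrium} is defined in the same way, except that the firms may draw their weight vectors at random, independently of each other and of the state.
\end{definition}

Following \citet{LL15}, a plan is \emph{optimal} in $A$ if some equilibrium has $E[\sigma_i]=\mu_A$ for every $i$.

\begin{definition}
A market is \emph{regular} if it has a unique best action, that is, $E[X_1]>E[X_j]$ for all $j\ge2$, or if all its actions are bounded. It is \emph{elementary} if it has a unique best action and its actions take finitely many values, all nonnegative.
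\end{definition}

\begin{remark}
\citet{LL15} assume a unique best action and countable supports, so their markets are regular. The impossibility of approximation will be proved using elementary markets only.
\end{remark}

\begin{definition}
The \emph{loss} of a profile $\sigma$ is $k\mu_A-\sum_iE[\sigma_i]$. The \emph{worst-case loss} $\ell(f)$ of a plan is the supremum of the loss over all regular markets and all their equilibria. If some regular market has no equilibrium, we set $\ell(f)=\infty$.
\end{definition}

We write $\|D\|=E|D|$, $E[D;B]=E[D\ind_B]$ and $s^\pm=\max\{\pm s,0\}$. Let $\Omega_A$ be the event that the actions are not all equal. Outside $\Omega_A$ all portfolios coincide. Relations between random variables are meant almost surely.

\section{Main results}\label{S:main}

We first construct plans with an arbitrarily small loss for three or more firms. We then show that the third firm, the positive loss and the discontinuity are all necessary. Corollary \ref{C:summary} collects the consequences for $\ell(f)$.

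\subsection{Three or more firms}\label{SS:three}

\begin{theorem}\label{T:three}
For every $k\ge3$ and $\delta>0$ there is a bonus plan with the following property. Every regular market has an equilibrium, and each of its equilibria $\sigma$ satisfies
\[
E[\sigma_i]=\mu_A\quad\text{for all }i\ne3,\qquad\text{and}\qquad E|\sigma_3-\sigma_1|\le\delta .
\]
In particular, the worst-case loss of the plan is at most $\delta$.
\end{theorem}

The proof uses two lemmas. The second extends the example of Section \ref{S:example} to general markets. Its parameter $\kappa$ is needed only for Theorem \ref{T:random}.

\begin{lemma}\label{L:basic}
Fix a market.
\begin{enumerate}
\item[(i)] For every $q\in Q$ there is $\hat q\in Q$ such that $\hat q\ne q$ almost surely on $\Omega_A$.
\item[(ii)] There is an integrable $H\ge0$ such that $|D|\le\|D\|H$ for every $D\in Q-X_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
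(i) For $\omega\in\Omega_A$, the affine function $w\mapsto\sum_jw_jX_j(\omega)$ is not constant on the simplex. It therefore equals $q(\omega)$ only on a null set of weights. By Fubini's theorem, almost every $w$ gives a suitable $\hat q$.

(ii) Let $V_1,\dots,V_d$ be a basis of the span of $Q-X_1$ in $L^1$. All norms on this space are equivalent, so the coordinates of $D$ are bounded in absolute value by $c\|D\|$ for some constant $c$. Take $H=c\sum_l|V_l|$.
\end{proof}

\begin{lemma}\label{L:ceiling}
Fix a market and $\kappa\in[0,1)$. Assume that the market is regular or that $\kappa>0$. Then there is $m>0$ such that
\begin{equation}\label{E:ceiling}
E\big[\min\{(1-\kappa)D^+,R\}\big]\le E\big[\min\{D^-,1\}\big]
\end{equation}
for every $D\in Q-X_1$ and every random variable $R\ge0$ with $E[R]\le m$.
\end{lemma}

\begin{proof}
We may assume $n\ge2$. Every $D\in Q-X_1$ has $E[D]\le0$, and hence $E[D^-]\ge\|D\|/2$. We claim that there are $\gamma\ge0$ and $s>0$ such that
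\begin{equation}\label{E:gamma}
(1-\kappa)E[D^+]\le E[D^-]-\gamma\|D\|\ \text{ for all }D\in Q-X_1,\qquad E[H;H>1/s]\le\gamma .
\end{equation}
If $\kappa>0$, the first inequality holds with $\gamma=\kappa/2$. If the best action is unique, it holds with
\[
\gamma=\frac{\min_{j\ge2}E[X_1-X_j]}{\max_{j\ge2}\|X_1-X_j\|},
\]
because $D=\sum_{j\ge2}w_j(X_j-X_1)$ with $w_j\ge0$. In both cases $\gamma>0$, so the second inequality holds for small $s$. If the actions are bounded, then so is the $H$ constructed above, and we take $\gamma=0$ and $s$ small.

If $\|D\|\le s$, then $|D|>1$ implies $H>1/s$. Hence \eqref{E:gamma} gives
\[
E[\min\{D^-,1\}]\ge E[D^-]-E\big[|D|;|D|>1\big]\ge E[D^-]-\gamma\|D\|\ge(1-\kappa)E[D^+],
\]
and \eqref{E:ceiling} holds for every $R$.

The set of $D\in Q-X_1$ with $\|D\|\ge s$ is compact in $L^1$. On this set $E[\min\{D^-,1\}]$ is continuous and positive, so it is bounded below by some $m>0$. The left-hand side of \eqref{E:ceiling} is at most $E[R]\le m$.
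\end{proof}

\begin{proof}[Proof of Theorem \ref{T:three}]
For $r\in\R^k$, let $\rho=\rho(r)$ be the smallest \emph{positive} number among
\[
1,\qquad|r_3-r_1|,\qquad|r_3-r_2|.
\]
Define
\begin{align*}
b_1(r)&=[r_1-r_2]_\rho,\\
b_2(r)&=\begin{cases}
\Big[\,|r_2-r_1|\Big(1-\dfrac{\delta}{|r_3-r_1|}\Big)\Big]_\rho,&\text{if }r_3\ne r_1,\\[8pt]
-\ind_{\{r_2\ne r_1\}},&\text{if }r_3=r_1,
\end{cases}\\
b_j(r)&=-\min\{1,|r_j-r_1|\}\qquad(j\ge4),\\
b_3(r)&=-\textstyle\sum_{j\ne3}b_j(r).
\end{align*}
The \emph{Floating-Ceiling Plan} is $f_i=(2+b_i)/(2k)$. Since $b_i\ge-2$ and $\sum_ib_i=0$, it is a bonus plan. Firm $i$ maximizes $E[b_i]$. In particular, Firm $3$ minimizes $E[b_1+b_2]$. Note that $b_1=b_2=0$ whenever $r_1=r_2$.

Fix a regular market. In Steps 1--3, $\sigma$ is an arbitrary equilibrium.

\medskip\noindent\emph{Step 1: Firms $1$ and $2$ agree.}
Let $B=\{\sigma_1\ne\sigma_2\}$ and
\[
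c=-E\big[\min\{1,(\sigma_2-\sigma_1)^+\}\big]-\Pr(B).
\]
Since $b_2(\sigma)\ge-\ind_B$, we have $E[b_1(\sigma)+b_2(\sigma)]\ge c+E[b_1(\sigma)^+]$.

Let Firm $3$ deviate to $(1-t)\sigma_1+t\sigma_2$ with $t\in(0,1)$. On $B$ we then have $\rho\le t|\sigma_2-\sigma_1|$ and $b_2=[\,|\sigma_2-\sigma_1|-\delta/t\,]_\rho$. As $t\downarrow0$, therefore, $b_1^+\to0$ and $b_2\to-\ind_B$ pointwise. By bounded convergence, $E[b_1+b_2]\to c$.

No such deviation is profitable, so $E[b_1(\sigma)^+]=0$. The ceiling is always positive, so this forces $\sigma_1\le\sigma_2$. Thus $b_1(\sigma)$ is negative on $B$ and zero elsewhere. Firm $1$ can obtain $0$ by copying $\sigma_2$, and hence $\Pr(B)=0$.

\medskip\noindent\emph{Step 2: all firms other than Firm $3$ invest optimally.}
Put $D=X_1-\sigma_1$ and let Firm $1$ deviate to $\sigma_1+tD$. Then $b_1=[tD]_\rho$, where $\rho$ depends on $t$. We check that in each state $b_1=tD$ for all small $t>0$. This is clear if $D=0$. If $\sigma_3\ne\sigma_2$, then $\rho$ tends to $\min\{1,|\sigma_3-\sigma_2|\}>0$. If $\sigma_3=\sigma_2$ and $D\ne0$, then $\rho=\min\{1,t|D|\}$, so again nothing is truncated for small $t$.

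Since $|b_1|\le t|D|$, dominated convergence gives $E[b_1]/t\to E[D]$. In equilibrium $b_1=0$, so $E[D]\le0$. This means that $E[\sigma_1]=\mu_A$. The only best response of a Firm $j\ge4$ is $\sigma_j=\sigma_1$.

\medskip\noindent\emph{Step 3: Firm $3$ stays close.}
Put $Y=\sigma_3-\sigma_1$ and let Firm $2$ deviate to $\sigma_1+tY$ with $0<t\le1/2$. Where $Y=0$ we have $b_2=0$. Where $Y\ne0$ we have
\[
b_2=[\,t(|Y|-\delta)\,]_\rho,\qquad\rho\ge\min\{1,|Y|/2\}.
\]
By dominated convergence, $E[b_2]/t\to E|Y|-\delta\Pr(Y\ne0)$. In equilibrium $b_2=0$, so this limit is not positive. Hence $E|Y|\le\delta$.

\medskip\noindent\emph{Step 4: an equilibrium exists.}
By Lemma \ref{L:basic}(i), there is $Z\in Q-X_1$ that is nonzero on $\Omega_A$. For $\eps\in(0,1)$ consider the profile
\[
\sigma_3=X_1+\eps Z,\qquad\sigma_i=X_1\quad(i\ne3).
\]
Firm $3$ is indifferent among all portfolios, and each Firm $j\ge4$ attains the maximum of $b_j$. It remains to consider a deviation to $X_1+D$ by Firm $1$ or Firm $2$. Recall that $D=0$ outside $\Omega_A$.

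If Firm $1$ deviates, then $\rho\le|\sigma_3-\sigma_2|=\eps|Z|$ on $\Omega_A$. Thus
\[
b_1\le\min\{D^+,\eps|Z|\}-\min\{D^-,1\}.
\]
By Lemma \ref{L:ceiling} with $\kappa=0$, we have $E[b_1]\le0$ for all $D$, provided that $\eps\|Z\|\le m$.

Suppose that Firm $2$ deviates, and let $T=\{\eps|Z|>\delta/2\}$. On $T$ we have $b_2\le\min\{|D|,1\}$, and outside $T$ we have $b_2\le-\min\{|D|,1\}$. Therefore
\[
E[b_2]\le2\|D\|\,E[H;T]-E[\min\{|D|,1\}].
\]
Choose $h>0$ with $E[H;H>h]\le1/2$, and $M\ge1$ with $h\|D\|\le M$ for all $D\in Q-X_1$. On $\{H\le h\}$ we have $|D|\le M$, so
\[
E[\min\{|D|,1\}]\ge\frac{E[\,|D|;H\le h\,]}{M}\ge\frac{\|D\|}{2M}.
\]
For small $\eps$ we have $E[H;T]\le1/(4M)$, and then $E[b_2]\le0$ for all $D$. The profile is thus an equilibrium for every sufficiently small $\eps>0$.
\end{proof}

Steps 1 and 3 use deviations that depend on the portfolios of other firms, so they do not cover randomized equilibria. The next theorem does, for nonnegative returns such as gross returns under limited liability. It also allows ties among unbounded actions.

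\begin{theorem}\label{T:random}
For every $k\ge3$ and $\delta\in(0,1)$ there is a bonus plan with the following property. Every market whose actions are nonnegative and take countably many values has a (non-randomized) equilibrium, and each of its randomized equilibria satisfies
\[
E[\sigma_i]\ge(1-\delta)\mu_A\qquad\text{for every }i .
\]
\end{theorem}

Here the ceiling will depend on the return of Firm $3$ alone. Enumerate the rationals as $a_1,a_2,\dots$ and put $d(x)=\inf_{j\ge1}2^j|x-a_j|$. For $\eta>0$, the set $\{d<\eta\}$ is open and dense, and its Lebesgue measure is at most $2\eta$. Hence $\{d=0\}$ is a null set. Define a Borel function $\theta:\R\to(0,1]$ by
\[
\theta(x)=\begin{cases}\min\{1,d(x)\},&\text{if }d(x)>0,\\1,&\text{if }d(x)=0.\end{cases}
\]

\begin{lemma}\label{L:signal}
Suppose that the actions take countably many values. For every $q\in Q$ and $\eta\in(0,1)$ there are $\hat q\in Q$ and $t\in(0,\eta)$ such that $q'=(1-t)q+t\hat q$ satisfies $E[\theta(q');\Omega_A]\le\eta$.
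\end{lemma}

\begin{proof}
Take $\hat q$ from Lemma \ref{L:basic}(i). On $\Omega_A$, except for an event of probability at most $\eta/2$, the pair $(q,\hat q-q)$ takes finitely many values $(x_l,z_l)$, all with $z_l\ne0$. The set of $t$ with $d(x_l+tz_l)<\eta/2$ for all $l$ is open and dense. The set of $t$ with $d(x_l+tz_l)=0$ for some $l$ is null. Choose $t\in(0,\eta)$ in the first set and outside the second. Then $\theta(x_l+tz_l)<\eta/2$ for all $l$, and the claim follows because $\theta\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:random}]
Let $\kappa=\delta/2$ and $\pi(r)=\min\{1,((1-\kappa)r_1-r_3)^+\}$. Define
\begin{align*}
b_1(r)&=\min\{(1-\kappa)(r_1-r_2)^+,\theta(r_3)\}-\min\{(r_1-r_2)^-,1\},\\
b_2(r)&=\pi(r)-\min\{1,|r_2-r_1|\}.
\end{align*}
As before, let $b_j=-\min\{1,|r_j-r_1|\}$ for $j\ge4$, let $b_3=-\sum_{j\ne3}b_j$, and let $f_i=(2+b_i)/(2k)$. Again $b_i\ge-2$, so $f$ is a bonus plan. Firm $2$ cannot affect $\pi$, and Firm $3$ minimizes $E[b_1^++\pi]$.

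\medskip\noindent\emph{Step 1: an equilibrium exists.}
Take $m$ from Lemma \ref{L:ceiling}. Let $\sigma_3$ be the portfolio given by Lemma \ref{L:signal} for $q=X_1$ and $\eta=\min\{\kappa,m\}$, and let all other firms hold $X_1$. Returns are nonnegative, so $\sigma_3\ge(1-\kappa)X_1$. Thus $b_1^+=\pi=0$, and Firm $3$ is best-responding. So are Firm $2$ and the Firms $j\ge4$. Lemma \ref{L:ceiling}, applied with $R=\theta(\sigma_3)\ind_{\Omega_A}$, shows that Firm $1$ is best-responding as well.

\medskip
From now on $\sigma$ is a randomized equilibrium. Expectations are taken over both the state and the firms' draws.

\medskip\noindent\emph{Step 2: Firms $1$ and $2$ hold the same fixed portfolio.}
Let $q$ be a best response of Firm $3$, and take $q'$ from Lemma \ref{L:signal}. Under $q'$ we have $E[b_1^+]\le\eta$. Since $\pi$ is $1$-Lipschitz in $r_3$, moving from $q$ to $q'$ raises $E[\pi]$ by at most $\|q'-q\|\le2\eta\mu_A$. As $\eta$ is arbitrary, $E[b_1^+]=0$ under $q$. Almost every portfolio drawn by Firm $3$ is a best response, and $\theta>0$. Hence $\sigma_1\le\sigma_2$, and $b_1(\sigma)=-\min\{\sigma_2-\sigma_1,1\}$.

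Let Firm $1$ deviate to $\sigma_2'$, an independent draw from the strategy of Firm $2$. By independence, $\sigma_1\le\sigma_2'$ as well. So $(\sigma_2'-\sigma_2)^-\le\sigma_2-\sigma_1$, and the deviation raises $E[b_1]$ by at least
\[
E\big[\min\{(1-\kappa)(\sigma_2'-\sigma_2)^+,\theta(\sigma_3)\}\big].
\]
This quantity must vanish, so $\sigma_2'\le\sigma_2$. By symmetry, $\sigma_2'=\sigma_2$. Fubini's theorem then gives a fixed portfolio $q^*$ with $\sigma_2=q^*$. Firm $1$ can obtain $b_1=0$ by choosing $q^*$, and therefore $\sigma_1=q^*$.

\medskip\noindent\emph{Step 3: all firms are nearly optimal.}
Put $D=X_1-q^*$ and let Firm $1$ deviate to $q^*+tD$. Since $\theta>0$, dominated convergence gives
\[
0\ge\lim_{t\downarrow0}E[b_1]/t=(1-\kappa)E[D^+]-E[D^-].
\]
As $D^+\le X_1$, we get $E[D]\le\kappa E[D^+]\le\kappa\mu_A$. That is, $E[q^*]\ge(1-\kappa)\mu_A$.

Every Firm $j\ge4$ must choose $q^*$. Firm $3$ can obtain $b_1^+=\pi=0$ by choosing $q^*$, so $\sigma_3\ge(1-\kappa)q^*$. Thus every firm earns at least $(1-\kappa)^2\mu_A\ge(1-\delta)\mu_A$ in expectation.
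\end{proof}

\subsection{Two firms}\label{SS:two}

With two firms, whatever one gains the other loses, and nobody is left to set a ceiling. Theorem 3 of \citet{LL15} assumes an exactly optimal equilibrium in every market. The next theorem assumes only an equilibrium that reaches some fixed fraction of the optimum, up to an additive constant.

\begin{theorem}\label{T:two}
Let $f$ be a bonus plan for two firms, and let $\lambda\in(0,1]$ and $C\ge0$. Suppose that every elementary market has an equilibrium with
\begin{equation}\label{E:weak}
E[\sigma_i]\ge\lambda\mu_A-C,\qquad i=1,2 .
\end{equation}
Then there is a constant $v$ such that, for every $a>0$, the sets
\begin{align*}
S_1&=\{x\in[0,a]:f_1(x,y')\ge v\text{ for all }y'\in[0,a]\},\\
S_2&=\{y\in[0,a]:f_1(x',y)\le v\text{ for all }x'\in[0,a]\}
\end{align*}
are dense in $[0,a]$. Consequently, $f$ is constant on $S_1\times S_2$, and every pair in $S_1\times S_2$ is an equilibrium of the riskless market $\{0,a\}$. If $f$ is continuous, it is constant on $[0,\infty)^2$.
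\end{theorem}

\begin{proof}
Write $\varphi=f_1$ and $\beta=1-\lambda/2$. Firm $1$ maximizes the expectation of $\varphi$, and Firm $2$ minimizes it. By an \emph{interval} we mean a set $I=[l,u]$ with $0\le l<u$. The riskless market $\{l,u\}$ has an equilibrium, so $\varphi$ has a saddle point on $I\times I$. Let $v(I)$ be its value. For $z\in I$, put $I^z=z+\beta(I-z)\subset I$.

\medskip\noindent\emph{Step 1: both firms can economize.}
We claim that for every interval $I$, every $z\in I$ and every $\eta>0$, there are $x,y\in I^z$ with
\begin{equation}\label{E:shrink}
\varphi(x,y')\ge v(I)-\eta\quad\text{and}\quad\varphi(x',y)\le v(I)+\eta\qquad\text{for all }x',y'\in I .
\end{equation}
Take two states with probabilities $1-\eps$ and $\eps$, and three actions with returns $(l,0)$, $(u,0)$ and $(z,L)$, where $\eps L=2(u+C)/\lambda$. This market is elementary, and $\mu_A\ge\eps L$. A portfolio with weight $w$ on the third action has mean at most $u+w\eps L$. In an equilibrium satisfying \eqref{E:weak}, each firm therefore has
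\[
w\ge\lambda-\frac{u+C}{\eps L}=\frac\lambda2 .
\]
So the firms' returns $x$ and $y$ in the first state lie in $I^z$.

Each firm can obtain any return in $I$ in the first state, and $0\le\varphi\le1$. With $\eps'=\eps/(1-\eps)$, the equilibrium conditions give
\[
\varphi(x',y)-\eps'\le\varphi(x,y)\le\varphi(x,y')+\eps'\qquad\text{for all }x',y'\in I .
\]
Substituting a saddle-point strategy for $x'$ gives $\varphi(x,y')\ge v(I)-2\eps'$. Substituting one for $y'$ gives $\varphi(x',y)\le v(I)+2\eps'$. For small $\eps$ this is \eqref{E:shrink}.

\medskip\noindent\emph{Step 2: all intervals have the same value.}
If $J$ is an interval with $I^z\subset J\subset I$, then the strategies in \eqref{E:shrink} are available in $J$, so $v(J)=v(I)$. Take $z$ to be one endpoint of $I$. It follows that the value is unchanged when the other endpoint moves inward by at most a fraction $1-\beta$ of the length. Any subinterval is reached by finitely many such moves, and any two intervals lie in a common one. Hence $v(I)$ equals a constant $v$.

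\medskip\noindent\emph{Step 3: many small savings pay for one large deviation.}
Fix $a>0$, $z\in[0,a]$ and a positive integer $N$. Put $K=4a/\lambda$, so that $\beta K=K-2a$, and consider the polytope
\[
P=\Big\{x\in[0,a]^N:\ \sum_{s=1}^N|x_s-z|\le K\Big\}.
\]
Take $N$ states, and let the actions be the vertices of $P$. The set of portfolios is then $P$. Choose positive probabilities $p_1,\dots,p_N$ under which distinct vertices have distinct means; this only requires avoiding finitely many hyperplanes. The market is elementary, so it has an equilibrium $(x,y)$. Let $V=\sum_sp_s\varphi(x_s,y_s)$.

For each state $s$, choose an interval $I_s\subset[0,a]$ that contains $z$ and $y_s$ and has length at most $|y_s-z|+a/N$. Given $\eta>0$, Steps 1 and 2 provide $\xi_s\in I_s^z$ with $\varphi(\xi_s,y_s)\ge v-\eta$. Moreover,
\[
\sum_s|\xi_s-z|\le\beta\sum_s\big(|y_s-z|+a/N\big)\le\beta K+a=K-a .
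\]
Thus $\xi\in P$, and $\xi$ stays in $P$ when any one coordinate is replaced by an arbitrary $x'\in[0,a]$. None of these deviations is profitable for Firm $1$. Letting $\eta\downarrow0$, we obtain
\[
v\le V\qquad\text{and}\qquad p_s\varphi(x',y_s)+(1-p_s)v\le V\quad\text{for all $s$ and }x'\in[0,a].
\]
The same argument for Firm $2$, using the second inequality in \eqref{E:shrink}, gives
\[
v\ge V\qquad\text{and}\qquad p_s\varphi(x_s,y')+(1-p_s)v\ge V\quad\text{for all $s$ and }y'\in[0,a].
\]
Hence $V=v$, and $x_s\in S_1$ and $y_s\in S_2$ for every $s$.

Since $x,y\in P$, each of them has a coordinate within $K/N$ of $z$. The number $K$ does not depend on $N$, and $z$ and $N$ were arbitrary. So $S_1$ and $S_2$ are dense. The remaining assertions follow from the definitions of these sets.
\end{proof}

\begin{remark}
For discontinuous plans, the conclusion cannot be strengthened to ``$f$ is constant''. Let $f_1(r)=\frac12(1+\ind_{\{r_2=1\}}-\ind_{\{r_1=1\}})$. In an elementary market, the portfolios that avoid the return $1$ on $\Omega_A$ are dense in $Q$, and each is a best response to everything. So \eqref{E:weak} can be met with $\lambda=1$ and any $C>0$.
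\end{remark}

\begin{remark}\label{R:half}
Say that a two-firm plan \emph{secures the fraction} $c\le1$ if every elementary market has an equilibrium, and all its equilibria have total expected return at least $2c\mu_A$. The conclusion of Theorem \ref{T:two} is incompatible with any $c>0$, since it yields equilibria of $\{0,a\}$ with returns arbitrarily close to $0$. If $c>1/2$, then \eqref{E:weak} holds with $\lambda=2c-1$ and $C=0$. Hence no two-firm plan secures more than one half.

A symmetric plan, one with $f_1(x,y)=f_2(y,x)$, secures no positive fraction. Indeed, its game is symmetric and constant-sum, so if $(\sigma_1,\sigma_2)$ is an equilibrium, then so are $(\sigma_1,\sigma_1)$ and $(\sigma_2,\sigma_2)$. Thus \eqref{E:weak} would hold with $\lambda=c$.
\end{remark}

\subsection{Limits for any number of firms}\label{SS:limits}

We first characterize the plans that are exactly optimal in all markets. The proof is the rare-event argument of \citet{LL15}, applied to $k$ firms. It does not need the strong universality that they assume for $k\ge3$. Write $\mathbf x=(x,\dots,x)\in\R^k$.

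\begin{theorem}\label{T:exact}
Let $k\ge2$. A bonus plan is optimal in every regular market if and only if
\begin{equation}\label{E:herd}
f_i(y,\mathbf x_{-i})\le f_i(\mathbf x)\qquad\text{for all $i$ and all }x,y\in\R .
\end{equation}
In that case, in every market, $(q,\dots,q)$ is an equilibrium for every portfolio $q$, including the worst one.
\end{theorem}

\begin{proof}
If \eqref{E:herd} holds, a deviation from $(q,\dots,q)$ gains nothing in any state. This proves sufficiency and the last assertion.

Conversely, fix $x$ and $y$. Take two states with probabilities $1-\eps$ and $\eps$, and let $X_1=(x,L)$ and $X_2=(y,0)$, with $L$ so large that $E[X_1]>E[X_2]$. Optimality means that $(X_1,\dots,X_1)$ is an equilibrium. A deviation of Firm $i$ to $X_2$ is then unprofitable, so
\[
(1-\eps)\big(f_i(y,\mathbf x_{-i})-f_i(\mathbf x)\big)\le\eps .
\]
Letting $\eps\downarrow0$ gives \eqref{E:herd}.
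\end{proof}

\begin{remark}
\citet{LL15} close by asking whether a plan can remain optimal if $f_i(\cdot,r_{-i})$ is required to be non-constant for every $r_{-i}$. For $k\ge3$ it can. With indices modulo $k$, let $g_i=\min\{1,|r_i-r_{i+1}|\}$ and $f_i=(1+g_{i+1}-g_i)/k$. This plan meets the requirement and satisfies \eqref{E:herd}. By Theorem \ref{T:exact}, however, every such plan also supports the worst portfolio.
\end{remark}

The plans of Subsection \ref{SS:three} are discontinuous. The last theorem shows that continuous plans give no comparable guarantee, however many firms there are.

\begin{theorem}\label{T:cont}
Let $f$ be a continuous bonus plan for $k\ge2$ firms, and let $\lambda\in(0,1]$ and $C\ge0$. Some elementary market has a randomized equilibrium with
\begin{equation}\label{E:bad}
\frac1k\sum_{i=1}^kE[\sigma_i]<\lambda\mu_A-C .
\end{equation}
Likewise, some elementary market either has no equilibrium or has an equilibrium satisfying \eqref{E:bad}.
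\end{theorem}

\begin{proof}
Fix an integer $n\ge2/\lambda$, and let $W$ be the simplex of weights on $n$ actions. For the first assertion, let $\Sigma$ be the set of $k$-tuples of probability measures on $W$, with the weak topology. For the second, let $\Sigma=W^k$. In both cases $\Sigma$ is compact. Let $w_j(\sigma)$ be the expected weight on action $j$, averaged over the firms. These functions are continuous on $\Sigma$ and sum to $1$.

Suppose that the assertion fails. Then every elementary market with $n$ actions has an equilibrium in $\Sigma$, and no such equilibrium satisfies \eqref{E:bad}. In the randomized case, existence follows from the theorem of \citet{G52}: a game with finitely many players, compact metric strategy sets and continuous payoffs has a mixed equilibrium.

We construct elementary markets $A_1,\dots,A_n$, each with $n$ actions, such that every equilibrium of $A_j$ in $\Sigma$ satisfies
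\begin{equation}\label{E:ind}
w_l(\sigma)>\lambda/2\qquad\text{for all }l\le j .
\end{equation}
For $j=n$ this contradicts $\sum_lw_l=1$. The labels of the actions stay fixed throughout.

Let all actions of $A_0$ be identically $0$. Given $A_{j-1}$, let $a$ be its largest return. Form $A_j$ by multiplying all probabilities by $1-\eps$ and adding a state of probability $\eps$. In the new state, action $j$ returns $L=3(a+C+1)/(\lambda\eps)$ and the others return $0$. Action $j$ is then the unique best action. Every equilibrium of $A_j$ satisfies $a+w_j(\sigma)\eps L\ge\lambda\eps L-C$, and hence $w_j(\sigma)>\lambda/2$, whatever $\eps\in(0,1)$ is.

It remains to choose $\eps$. Let $G(\sigma)$ be the largest gain that a firm can obtain by deviating from $\sigma$ in $A_{j-1}$. Since $f$ is continuous, so is $G$. The set
\[
F=\{\sigma\in\Sigma:\ w_l(\sigma)\le\lambda/2\text{ for some }1\le l<j\}
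\]
is compact. It is empty for $j=1$, and for $j>1$ it contains no equilibrium of $A_{j-1}$, by induction. So $G\ge m$ on $F$ for some $m>0$. In $A_j$, at every profile in $F$, some firm can gain at least $(1-\eps)m-\eps$. This is positive for small $\eps$, which proves \eqref{E:ind}.
\end{proof}

\begin{corollary}\label{C:summary}
Over all bonus plans for $k$ firms,
\[
\inf_f\ell(f)=\begin{cases}\infty,&\text{if }k=2,\\0,&\text{if }k\ge3.\end{cases}
\]
No plan has $\ell(f)=0$, and every continuous plan has $\ell(f)=\infty$.
\end{corollary}

\begin{proof}
The value for $k\ge3$ follows from Theorem \ref{T:three}. If $k=2$ and $\ell(f)<\infty$, then \eqref{E:weak} holds with $\lambda=1$ and $C=\ell(f)$. By Theorem \ref{T:two}, the market $\{0,a\}$ has an equilibrium with loss greater than $a$ for every $a>0$, a contradiction.

A plan with $\ell(f)=0$ is optimal in every regular market. By Theorem \ref{T:exact}, it has an equilibrium with loss $k$ in the market $\{0,1\}$, again a contradiction. The last claim follows from Theorem \ref{T:cont} with $\lambda=1$ and arbitrary $C$.
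\end{proof}

\section{Conclusions and additional comments}\label{S:concl}

Measured by the worst-case loss over regular markets, the failure of universal bonus plans is unbounded with two firms and arbitrarily small with three. The third firm helps because a slight change in its portfolio can tell the plan how tightly to cap the gains from gambling.

The positive results rely on exact best responses. In the equilibria that we construct, Firm $3$ has many best responses and must select one that makes the ceiling low enough. The plans also assign different roles to different firms. We have not determined whether a symmetric three-firm plan can achieve the same guarantee.

Two questions about two firms remain open. Theorem \ref{T:two} assumes equilibria in portfolios, and we do not know whether a discontinuous plan can do better when only randomized equilibria are required to exist. In addition, Remark \ref{R:half} leaves room for an asymmetric, discontinuous plan that secures a positive fraction, at most one half, of the optimal total return.

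\begin{thebibliography}{99}

\bibitem[Abreu and Sen(1991)]{AS91}
Abreu, D. and A. Sen (1991). Virtual implementation in Nash equilibrium. \emph{Econometrica} 59, 997--1021.

\bibitem[Bahadur and Savage(1956)]{BS56}
Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics} 27, 1115--1122.

\bibitem[Carroll(2015)]{Carroll15}
Carroll, G. (2015). Robustness and linear contracts. \emph{American Economic Review} 105, 536--563.

\bibitem[Dai and Toikka(2022)]{DT22}
Dai, T. and J. Toikka (2022). Robust incentives for teams. \emph{Econometrica} 90, 1583--1613.

\bibitem[Foster and Young(2010)]{FY10}
Foster, D. P. and H. P. Young (2010). Gaming performance fees by portfolio managers. \emph{Quarterly Journal of Economics} 125, 1435--1458.

\bibitem[Glicksberg(1952)]{G52}
Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society} 3, 170--174.

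\bibitem[Holmstr\"om(1982)]{H82}
Holmstr\"om, B. (1982). Moral hazard in teams. \emph{Bell Journal of Economics} 13, 324--340.

\bibitem[Jackson(1992)]{Jackson92}
Jackson, M. O. (1992). Implementation in undominated strategies: A look at bounded mechanisms. \emph{Review of Economic Studies} 59, 757--775.

\bibitem[Lagziel and Lehrer(2015)]{LL15}
Lagziel, D. and E. Lehrer (2015). On the failures of bonus plans. arXiv:1505.04587.

\bibitem[Lagziel and Lehrer(2018)]{LL18}
Lagziel, D. and E. Lehrer (2018). Reward schemes. \emph{Games and Economic Behavior} 107, 21--40.

\bibitem[Legros and Matthews(1993)]{LM93}
Legros, P. and S. A. Matthews (1993). Efficient and nearly-efficient partnerships. \emph{Review of Economic Studies} 60, 599--611.

\bibitem[Ma(1988)]{Ma88}
Ma, C.-T. (1988). Unique implementation of incentive contracts with many agents. \emph{Review of Economic Studies} 55, 555--572.

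\bibitem[Maskin(1999)]{Maskin99}
Maskin, E. (1999). Nash equilibrium and welfare optimality. \emph{Review of Economic Studies} 66, 23--38.

\bibitem[Matsushima(1988)]{Mat88}
Matsushima, H. (1988). A new approach to the implementation problem. \emph{Journal of Economic Theory} 45, 128--144.

\end{thebibliography}

\end{document}
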